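# Whose Noise Matters: Exact Error Floors and Time-Scale Thresholds for Adaptive Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive descent-ascent methods compute the primal and dual learning rates from past gradients. The VRAda paper argues from experiments that unequal gradient variances distort the ratio of these rates, and proposes variance reduction as the remedy. We determine the size of the distortion exactly. Let $\tau$ be the ratio of the base learning rates, $\kappa$ the condition number of a non-convex-strongly-concave objective, and $\sigma_x^2,\sigma_y^2$ the two variances. For AdaGrad-Norm descent-ascent with $\tau>\sqrt\kappa$, the worst-case lower limit of the mean squared primal gradient equals

$$\frac{(\kappa^2\sigma_y^2-\tau^2\sigma_x^2)_+}{\tau^2-\kappa}.$$

This floor persists although both learning rates vanish, and primal noise lowers it. With exact primal gradients and noisy dual gradients, no base learning rates guarantee convergence. We then prove that variance reduction removes the variances from the convergence threshold. VRAda attains the rate $\tilde O(T^{-1/3})$ when $\tau>\kappa^{2/3}$ and can diverge when $\tau<\kappa^{2/3}$. The motivation for VRAda is therefore correct, but the algorithm is not parameter-agnostic.

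## 1 Introduction

We study the stochastic minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)=\mathbb E_\xi[F(x,y;\xi)],\tag{1}$$

where $f$ is non-convex in the primal variable $x$. Such problems arise in adversarial training, generative modeling and AUC maximization. Descent-ascent methods solve them only if the dual variable $y$ learns sufficiently faster than $x$. With adaptive learning rates, the user chooses a ratio $\tau$ of base rates, and the observed gradients determine the ratio that is actually applied.

However, the observed gradients contain noise, and the two players generally see different amounts of it. The VRAda paper [1] identifies these "varying inherent variances" as an obstacle to time-scale separation. Its evidence is experimental, and its analysis uses a single variance bound for both players. This leaves a question unasked: *what do unequal variances do to the applied ratio and to the final accuracy, and what does variance reduction repair?*

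The toy function $f(x,y)=-\frac12(y-4x)^2$ illustrates the answer. Run AdaGrad-Norm descent-ascent with $\tau=8$ and $\sigma_y=1$. If $\sigma_x=3$, the mean squared primal gradient tends to zero. If $\sigma_x=1$, it tends to $4$. If the primal gradient is exact, it tends to $16/3$, even when the method starts at a stationary point. VRAda converges in all three cases.

Our contributions are as follows.

- We find the exact worst-case error floor of stochastic AdaGrad-Norm descent-ascent on Non-Convex-Strongly-Concave (NC-SC) objectives (Theorems 1 and 4). The proof rests on a balance law that ties the applied ratio to the two variances.
- We obtain the thresholds in Table 1, including their constants, without assuming bounded gradients (Theorems 1, 2 and 4). The positive results extend to Non-Convex-Polyak-Łojasiewicz (NC-PL) objectives (Theorem 3).
- For every admissible pair of base rates, we give a noiseless counterexample to Theorems 1 and 2 of [1] that satisfies all of their assumptions (Proposition 1).

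**Table 1.** Each method converges on every NC-SC instance when $\tau$ is above its threshold, and fails on some instance when $\tau$ is below it.

| Method | Threshold for $\tau$ |
|---|---|
| AdaGrad-Norm | $\max\{\sqrt\kappa,\ \kappa\,\sigma_y/\sigma_x\}$ |
| AdaGrad-Norm with TiAda's maximum | $\max\{\sqrt\kappa,\ \kappa\min\{1,\sigma_y/\sigma_x\}\}$ |
| VRAda | $\kappa^{2/3}$ |

## 2 Related Work

**Stochastic Minimax Optimization.** Lin, Jin and Jordan [2] analyze descent-ascent with a fixed ratio of order $\kappa^2$. Li et al. [3] show that order $\kappa$ is necessary and sufficient locally. For the continuous-time dynamics, Seung [4] uses the objective plus a kinetic energy as a Lyapunov function, an idea that goes back to Brayton and Moser [5]. Our Lemma 2 is a discrete, inexact version of that argument. In these works the ratio is prescribed and cannot depend on the noise.

**Parameter-Agnostic Algorithms.** The closest result is due to Yang, Li and He [6]. They show that noiseless adaptive descent-ascent fails on a quadratic when $\tau\le\sqrt\kappa$. We use their quadratic. We show that noise creates a second failure region, which can contain every $\tau$, and that apart from boundary cases there are no other failures in the whole class.

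TiAda [7] forces the ratio to grow by using unequal exponents and taking a maximum of the two accumulators. Recent methods attain $\tilde O(T^{-1/3})$ with unequal exponents [8] and $O(T^{-1/3})$ with orthogonalized updates [9]. To our knowledge, no earlier work determines the effect of the ratio $\sigma_y/\sigma_x$ on convergence.

**Variance-Reduced Techniques.** VRAda adapts STORM [10] and STORM+ [11] to two players. Under mean-squared smoothness, the rate $T^{-1/3}$ is minimax optimal already for minimization [12]. For NC-SC lower bounds, see [13].

## 3 The Algorithms

### 3.1 Analysis Challenges

A heuristic calculation predicts our formulas. If $f$ stays bounded along the trajectory, the decrease achieved by $x$ must balance the increase achieved by $y$. In a steady state with applied ratio $r$, the mean squared primal and dual gradients $X,Y$ therefore satisfy $X=rY$. AdaGrad-Norm sets $r^2=\tau^2(X+\sigma_x^2)/(Y+\sigma_y^2)$, which gives $X=\Lambda(r)$ with

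$$\Lambda(r):=\frac{r^2\sigma_y^2-\tau^2\sigma_x^2}{\tau^2-r}.\tag{2}$$

VRAda accumulates nearly exact gradients, so it sets $r^3=\tau^3X/Y$. This gives $r=\tau^{3/2}$, whatever the objective and the noise. A steady state with $X>0$ should be impossible when $r>\kappa$.

A proof must address three difficulties: (1) a steady state need not exist; (2) $f$ is unbounded below, so the balance can fail; (3) the learning rates are correlated with the noise.

### 3.2 Algorithm Description

Write $z_t=(x_t,y_t)$. Fix $0<\gamma\le\lambda$, put $\tau=\lambda/\gamma$, and let $\iota\in\{0,1\}$. Both methods follow one template.

---

**Algorithm 1** Adaptive descent-ascent. For $t=1,2,\dots$:

1. Draw independent samples $\xi_t^x,\xi_t^y$. Set $\hat g_t=\nabla_xF(z_t;\xi^x_t)$ and $\hat h_t=\nabla_yF(z_t;\xi^y_t)$.
2. Form the directions $v_t,w_t$ and the accumulators $a_t,b_t$.
3. Set $\eta_t^x=\gamma/\max\{a_t,\iota b_t\}$ and $\eta_t^y=\lambda/b_t$.
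4. Set $x_{t+1}=x_t-\eta_t^xv_t$ and $y_{t+1}=y_t+\eta^y_tw_t$.

---

The applied ratio is $r_t=\eta_t^y/\eta_t^x$.

**AdaGrad-Norm** [14] takes $v_t=\hat g_t$, $w_t=\hat h_t$ and, for fixed $a_0,b_0>0$,

$$a_t^2=a_0^2+\sum_{i\le t}\|v_i\|^2,\qquad b_t^2=b_0^2+\sum_{i\le t}\|w_i\|^2 .$$

The choice $\iota=0$ is the plain method. The choice $\iota=1$ is TiAda with both exponents equal to $1/2$.

**VRAda** [1] takes $\iota=1$, $v_1=\hat g_1$, $w_1=\hat h_1$, and

$$v_t=\hat g_t+(1-\beta_t)\big(v_{t-1}-\nabla_xF(z_{t-1};\xi_t^x)\big),\qquad w_t=\hat h_t+(1-\beta_t)\big(w_{t-1}-\nabla_yF(z_{t-1};\xi_t^y)\big).$$

With $q_i=\max\{\|\hat g_i\|^2,\|\hat h_i\|^2\}$, its momentum and accumulators are

$$\beta_{t+1}=\Big(1+\sum_{i\le t}q_i\Big)^{-2/3},\qquad a_t^3=\sum_{i\le t}\frac{\|v_i\|^2}{\beta_{i+1}},\qquad b_t^3=\sum_{i\le t}\frac{\|w_i\|^2}{\beta_{i+1}}.$$

A player whose accumulator is zero does not move.

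## 4 Theoretical Analysis

As in [1], we measure stationarity by the gradient of $f$ averaged along the trajectory. Let $\Phi(x)=\max_yf(x,y)$.

**Assumption 1.** *(Smoothness)* For all $z,z'$, $\mathbb E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le L^2\|z-z'\|^2$.

**Assumption 2.** *(Bounded Noise)* Each sampled partial gradient is unbiased and lies within distance $M$ of its mean almost surely.

**Assumption 3.** *(Inherent Variances)* At every point, $\nabla_xF$ has variance $\sigma_x^2\ge0$ and $\nabla_yF$ has variance $\sigma_y^2>0$.

**Assumption 4.** *(Bounded Primal Function)* $\Phi$ is bounded above and below.

**Remark 1.** We assume bounded noise in place of the bounded gradients of [1], since a strongly concave function on $\mathbb R^{d_2}$ has unbounded gradients. Assumption 3 fixes the variances because an upper bound on $\sigma_x$ does not determine the outcome. It is needed only for AdaGrad-Norm. The constants in almost-sure rates may depend on the instance and the sample path.

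### 4.1 Analysis of the NC-SC Setting

**Assumption 5.** *(NC-SC)* For some $\mu,\rho>0$, every $f(x,\cdot)$ is $\mu$-strongly concave and every $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex. We put $\kappa=\rho/\mu$.

One may always take $\rho=L$.

**Theorem 1.** *Under Assumptions 1–5, AdaGrad-Norm with $\tau>\sqrt\kappa$ satisfies the following almost surely.*

*(a) The averages $\frac1T\sum_{t\le T}\|\nabla f(z_t)\|^2$ are bounded, and*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\|\nabla_xf(z_t)\|^2\le\frac{(\kappa^2\sigma_y^2-\tau^2\sigma_x^2)_+}{\tau^2-\kappa}.$$

*(b) If $\tau\sigma_x>\kappa\sigma_y$ or $\iota\tau>\kappa$, then $\frac1T\sum_{t\le T}\|\nabla f(z_t)\|^2=O(T^{-1/2}\log^2T)$.*

Theorem 4 shows that the bound in (a) is attained as a limit.

**Remark 2.** Enlarging both mini-batches by the same factor lowers the floor but leaves the threshold unchanged. Enlarging only the primal batch can turn a convergent run into a non-convergent one. When $\sigma_y\ge\sigma_x$ and $\kappa\geq1$, even TiAda's maximum leaves the threshold at $\kappa$.

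**Theorem 2.** *Under Assumptions 1, 2, 4 and 5, VRAda with $\tau>\kappa^{2/3}$ satisfies, almost surely,*

$$\frac1T\sum_{t\le T}\|\nabla f(z_t)\|^2=O(T^{-2/3}\log^3T).$$

**Remark 3.** By Cauchy–Schwarz, the average gradient norm is $\tilde O(T^{-1/3})$. The variances may be unequal and may vary from point to point. In the regime $\sigma_y\ge\sigma_x$ that motivates [1], VRAda therefore lowers the threshold from $\kappa$ to $\kappa^{2/3}$.

### 4.2 Analysis of the NC-PL Setting

**Assumption 6.** *(NC-PL)* The maximum defining $\Phi$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for some $0<\mu\le L$.

**Theorem 3.** *Theorems 1 and 2 hold with Assumption 6 in place of Assumption 5 and with $\kappa=(L/\mu)^2$.*

**Remark 4.** The proofs use Assumption 5 only through Lemmas 1 and 2. We prove those lemmas in both settings, which gives Theorem 3. We do not claim that the NC-PL thresholds are sharp.

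## 5 Test Functions

Our first test function is the quadratic of [6] with additive noise:

$$F(x,y;\xi)=-\tfrac12(y-\sqrt\kappa\,x)^2+\xi_1x+\xi_2y,\qquad x,y\in\mathbb R.\tag{3}$$

Here $\xi_1,\xi_2$ are bounded and centered, with variances $\sigma_x^2$ and $\sigma_y^2$. It has $\mu=1$, $\rho=\kappa$ and $\Phi\equiv0$.

**Theorem 4.** *On the function (3), the following hold.*

*(a) Suppose $\tau>\sqrt\kappa$, $\tau\sigma_x<\kappa\sigma_y$ and $\iota\tau<\kappa$. From every initial point, AdaGrad-Norm satisfies almost surely*

$$r_t\to\kappa,\qquad \frac1T\sum_{t\le T}|\nabla_xf(z_t)|^2\to\Lambda(\kappa)>0.$$

*(b) Run AdaGrad-Norm with $\tau<\sqrt\kappa$, or VRAda with $\tau<\kappa^{2/3}$. For any variances, if $\|\nabla f(z_1)\|$ is large enough, then $\|\nabla f(z_t)\|\to\infty$.*

In (a), the noise pulls the applied ratio into the unstable range. The gradients then grow until they return it to the stability boundary $\kappa$. The floor is the gradient level needed to hold it there.

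The quadratic has unbounded gradients, so it lies outside the assumptions of [1]. Our second test function satisfies all of them. Identify $\mathbb R^2$ with $\mathbb C$.

**Proposition 1.** *For every $0<\gamma\le\lambda$ there are $\varrho,\Omega>0$ such that noiseless VRAda on*

$$f(x,y)=-\tfrac12\big|y-\varrho e^{\mathrm i\Omega x}\big|^2,$$

*started at $(0,\mathrm i\varrho)$, keeps $|y_t|\le\varrho$ and has $\limsup_T\frac1T\sum_{t\le T}|\nabla_yf(z_t)|\ge2\varrho/5$.*

On $\mathbb R\times\{|y|\le2\varrho\}$ this function is smooth, strongly concave in $y$, and has bounded gradients, interior maximizers and $\Phi\equiv0$. It therefore contradicts Theorems 1 and 2 of [1]. In the proof of Theorem 1 there, a term linear in $\sum_t\|v_t\|^2$ is dropped within equation 62.

## 6 Conclusion

Unequal variances can leave adaptive descent-ascent with a permanent error, and we have computed its worst-case value. VRAda's convergence threshold does not involve the variances, but it does involve the condition number. Our results are asymptotic and concern one scalar learning rate per player. We leave open the worst-case upper limit in Theorem 1(a), the behavior exactly at the thresholds, and coordinate-wise methods.

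## A Useful Lemmas

Write $g=\nabla_xf$, $h=\nabla_yf$ and $\Gamma=\sup f-f\ge0$. A subscript $t$ denotes evaluation at $z_t$. Put

$$n_t=(n^x_t,n_t^y)=(\hat g_t-g_t,\hat h_t-h_t),\qquad s_t=\|z_{t+1}-z_t\|.$$

The expectation $\mathbb E_t$ is conditional on the first $t$ iterations. Positive constants $c,C$ may change from line to line and never depend on a time index.

We use two classical facts.

- **(M1)** A square-integrable martingale $Y_t$ with predictable variation $\langle Y\rangle_t$ satisfies $Y_t=O(1+\langle Y\rangle_t^{2/3})$ almost surely [15, Chapter 2].
- **(M2)** Let $Y_t,A_t,B_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le Y_t-B_t+A_t$. Almost surely on $\{\sum A_t<\infty\}$, $Y_t$ converges and $\sum B_t<\infty$ [16].

Both lemmas below hold in either setting, with the corresponding $\kappa$.

**Lemma 1.** *Everywhere, $\|\nabla f\|^2\le2L\Gamma$, $\ \Gamma\le C+\|h\|^2/(2\mu)$, and $\|g\|^2\le\kappa\|h\|^2+C$.*

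*Proof.* Maximizing the quadratic minorant of $f$ given by smoothness yields the first bound. The second follows from $\Phi-f\le\|h\|^2/(2\mu)$ and Assumption 4. Maximizing the minorant in $x$ alone gives $\|g\|^2\le2\rho\Gamma$, where $\rho=L$ in the NC-PL setting. Since $\rho/\mu\le\kappa$, the third bound follows. ∎

**Lemma 2.** *Let $\kappa<k\le k'$. There are functions $V_r$, $r\in[k,k']$, and constants $c,C,\bar\eta>0$ such that*

$$\inf\Phi\le V_r\le\sup f+C\Gamma,\qquad |V_r-V_{r'}|\le C|r-r'|\,\|\nabla f\|^2.$$

*Moreover, if $0<\eta\le\bar\eta$ and $z'=z+\eta\,(-g(z)-e^x,\ r(h(z)+e^y))$ for some $e=(e^x,e^y)$, then*

$$V_r(z')\le V_r(z)-c\eta\|\nabla f(z)\|^2+C\eta\|e\|^2 .\tag{4}$$

*Proof.* **NC-SC setting.** Choose $\rho/k<\mu'<\mu$ and set

$$V_r=f+\frac1{2\mu'}\Big(\frac{\|g\|^2}r+\|h\|^2\Big).$$

Then $V_r\ge\Phi$, and the other two bounds follow from the definition and Lemma 1.

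Let $\Delta$ denote increments from $z$ to $z'$, and let $s=\|\Delta z\|$. The function $f+\frac\rho2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave, so its saddle operator is monotone:

$$-\langle\Delta g,\Delta x\rangle+\langle\Delta h,\Delta y\rangle\le\rho\|\Delta x\|^2-\mu\|\Delta y\|^2.$$

Expand $\Delta V_r$ using smoothness of $f$, and substitute $g=-\Delta x/\eta-e^x$ and $h=\Delta y/(\eta r)-e^y$. This gives

$$\Delta V_r\le-\frac1\eta\Big(1-\frac\rho{\mu'r}\Big)\|\Delta x\|^2-\frac1{\eta r}\Big(\frac\mu{\mu'}-1\Big)\|\Delta y\|^2+C(\|e\|s+s^2).$$

For small $\eta$, Young's inequality bounds this by $-cs^2/\eta+C\eta\|e\|^2$. Finally, $s^2\ge\eta^2\min\{1,k^2\}(\frac12\|\nabla f\|^2-\|e\|^2)$.

**NC-PL setting.** Take $V_r=2\Phi-f$, a potential of the type used in [19]. The function $\Phi$ has a Lipschitz gradient, with $\nabla\Phi(x)=g(x,y^*)$ for every maximizer $y^*$ [17]. Some maximizer lies within $\|h\|/\mu$ of $y$ [18]. Hence $\|\nabla\Phi-g\|\le\sqrt\kappa\|h\|$, so $\|\nabla V_r\|\le C\|\nabla f\|$ and

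$$\langle\nabla V_r,(-g,rh)\rangle\le-\|g\|^2+2\sqrt\kappa\|g\|\|h\|-r\|h\|^2\le-c\|\nabla f\|^2.$$

Smoothness of $V_r$ and Young's inequality give (4). The other bounds are immediate. ∎

## B Analysis of Theorem 1

This section concerns AdaGrad-Norm with $\tau^2>\kappa$. All statements hold almost surely. Put

$$G_t=\sum_{i\le t}\|g_i\|^2,\qquad H_t=\sum_{i\le t}\|h_i\|^2,\qquad P_t=\sum_{i\le t}\big(\eta_i^x\|g_i\|^2-\eta_i^y\|h_i\|^2\big).$$

In the spirit of [14], define predictable proxies $\tilde a_t^2=a_{t-1}^2+\|g_t\|^2$ and $\tilde b_t^2=b_{t-1}^2+\|h_t\|^2$. Let $\tilde\eta^x_t,\tilde\eta_t^y$ be the corresponding learning rates.

### B.1 Intermediate Lemmas of Theorem 1

**Lemma 3.** *We have $a_t=O(b_t)$, and each learning rate differs from its proxy by $O(1/t)$. Moreover,*

$$a_t^2=(1+o(1))(G_t+\sigma_x^2t)+O(1),\qquad b_t^2=(1+o(1))(H_t+\sigma_y^2t),\tag{5}$$

$$\Gamma_{t+1}=P_t+O(\log t),\tag{6}$$

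$$2a_t=\sum_{i\le t}\frac{\|g_i\|^2+\sigma_x^2}{a_i}+o(b_t),\qquad 2b_t=\sum_{i\le t}\frac{\|h_i\|^2+\sigma_y^2}{b_i}+o(b_t).\tag{7}$$

*Proof.* Expanding the squares and applying (M1) gives (5). Lemma 1 then gives $a_t=O(b_t)$. Since $|a_t-\tilde a_t|\le\|n_t^x\|$ and $|b_t-\tilde b_t|\le\|n_t^y\|$, we get

$$|\eta^x_t-\tilde\eta^x_t|=O\big(1/(a_t^2+t)\big),\qquad |\eta^y_t-\tilde\eta^y_t|=O\big(1/(b_t^2+t)\big).$$

The first difference is zero when $\sigma_x=\iota=0$.

Every step has length at most $\gamma+\lambda$, so the accumulators grow at most polynomially. Thus $\sum_{i\le t}\|\hat g_i\|^2/a_i^2\le\log(a_t^2/a_0^2)=O(\log t)$, and likewise for $y$. In particular $\sum_{i\le t}s_i^2=O(\log t)$.

We claim that the sums

$$\sum_{i\le t}\eta_i^x\langle g_i,n_i^x\rangle,\qquad\sum_{i\le t}\frac{\langle g_i,n_i^x\rangle}{a_i},\qquad\sum_{i\le t}\frac{\|n_i^x\|^2-\sigma_x^2}{a_i}$$

and their dual counterparts are $O(\log t)$. The displayed sums vanish if $\sigma_x=0$. Otherwise (5) gives $\sum_{i\le t}(1+\|g_i\|^2)/a_i^2=O(\log t)$. Replacing the coefficients by their proxies then costs $O(\log t)$ and leaves martingales with predictable variation $O(\log t)$. Fact (M1) proves the claim, and the dual sums are handled identically. Smoothness now gives (6).

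By (6) and the claim, $\Gamma_{t+1}\le\gamma\sum_{i\le t}\|\hat g_i\|^2/a_i+O(\log t)=O(b_t)$. Lemma 1 yields $\max_{i\le t}(\|\hat g_i\|+\|\hat h_i\|)=O(\sqrt{b_t})$. Finally,

$$0\le2(a_i-a_{i-1})-\frac{\|\hat g_i\|^2}{a_i}=\frac{(a_i-a_{i-1})^2}{a_i}\le\frac{\|\hat g_i\|^3}{a_i^2}.$$

These differences sum to $O(\sqrt{b_t}\log t)=o(b_t)$, and the same holds for $y$. Together with the claim, this proves (7). ∎

Define $D_t=\tau b_t-a_t+\Gamma_{t+1}/(2\gamma)$. Combine (6) and (7) with $\eta^x_i\le\gamma/a_i$. The true gradients drop out and leave the **balance law**

$$2(D_t-D_s)\le\sum_{s<i\le t}\Big(\frac{\tau\sigma_y^2}{b_i}-\frac{\sigma_x^2}{a_i}\Big)+o(b_t),\quad\text{uniformly in }1\le s\le t.\tag{8}$$

We also record a consequence of Lemma 1. If $r_i\ge k>\kappa$, then

$$P_i-P_{i-1}\le\eta_i^y\big(C-(1-\kappa/k)\|h_i\|^2\big).\tag{9}$$

**Lemma 4.** *$a_t+b_t=O(\sqrt t)$.*

*Proof.* Fix $k\in(\kappa,\tau^2)$ and call $t$ *slow* if $\tau a_t\le kb_t$. By (8), $D_t\le O(\sqrt t)+o(b_t)$. At a slow time, $D_t\ge(\tau-k/\tau)b_t+\Gamma_{t+1}/(2\gamma)$. Hence $b_t+\Gamma_{t+1}=O(\sqrt t)$ along slow times.

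For general $t$, let $s\le t$ be the last slow time, or $s=1$ if there is none. Sum (9) over $s<i\le t$ and use (6) and $\Gamma\ge0$. This gives $\sum_{s<i\le t}\eta^y_i\|h_i\|^2=O(\sqrt t)$. By (7), $b_t\le b_s+O(\sqrt t)+o(b_t)$, which proves the lemma. ∎

**Lemma 5.** *Let $\underline r=\liminf r_t$ and $r_0=\tau\sigma_x/\sigma_y$. Then $\underline r\ge\min\{\tau^2,r_0\}$. If $\underline r<\tau^2$, then $\liminf G_t/t\le\Lambda(\underline r)$.*

*Proof.* Put $\alpha=\liminf a_t/\sqrt t$ and $d=\limsup D_t/\sqrt t$. Both are finite, and $\alpha^2=\sigma_x^2+\liminf G_t/t$ by (5). The lemma is trivial if $\alpha=0$, so assume $\alpha>0$.

We have $r_t\ge\tau^2a_t/(a_t+D_t)$. If $d\le0$, then $\underline r\ge\tau^2$ and we are done. Assume $d>0$. Then

$$\underline r\ge r_*:=\frac{\tau^2\alpha}{\alpha+d}.$$

Replacing $\tau/b_i$ by $\tau^2/(a_i+D_i)$ in (8) costs $O(\Gamma_{i+1}/b_i^2)$ per term. Steps are bounded, so Lemma 1 gives $\Gamma_{i+1}\le C(1+\|h_i\|^2)$, and the total cost is $O(\log t)$. Therefore

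$$2(D_t-D_s)\le\sum_{s<i\le t}\phi(a_i,D_i)+o(\sqrt t),\qquad\phi(a,D):=\frac{\tau^2\sigma_y^2}{a+D}-\frac{\sigma_x^2}a.$$

We claim that $d\le\sup_{a\ge\alpha}\phi(a,d)$. Otherwise, by uniform continuity, there are $\alpha'\in(0,\alpha)$ and $d'\in(0,d)$ with $\phi(a,d')\le d'$ for all $a\ge\alpha'$. Choose $t_0$ such that $a_i\ge\alpha'\sqrt i$ for $i\ge t_0$. Let $s$ be the last time in $[t_0,t]$ with $D_s\le d'\sqrt s$, or $s=t_0$ if there is none.

The function $\phi$ is homogeneous of degree $-1$ and decreasing in $D$. So $\phi(a_i,D_i)\le d'/\sqrt i$ for $s<i\le t$. It follows that $D_t\le d'\sqrt t+o(\sqrt t)$, which contradicts the definition of $d$.

Multiply the claim by $d$ and substitute $r=\tau^2a/(a+d)$:

$$d^2\le\sup_{r_*\le r<\tau^2}\psi(r),\qquad\psi(r):=(\tau^2-r)\Big(\sigma_y^2-\frac{\sigma_x^2}r\Big).$$

The function $\psi$ increases up to $r_0$ and decreases afterwards. It vanishes at $\tau^2$ and has supremum $(\tau\sigma_y-\sigma_x)^2$. Since $d>0$, we must have $r_0<\tau^2$ and $d\le\tau\sigma_y-\sigma_x$. With $\alpha\ge\sigma_x$, this gives $r_*\ge r_0$.

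Hence $d^2\le\psi(r_*)$. Inserting $d=\alpha(\tau^2-r_*)/r_*$ turns this into $\alpha^2-\sigma_x^2\le\Lambda(r_*)$. Since $\Lambda$ increases on $[r_0,\tau^2)$, the proof is complete. ∎

**Lemma 6.** *On the event $\{\underline r>\kappa\}$, $\sum_{t\le T}\|\nabla f(z_t)\|^2=O(\sqrt T\log^2T)$.*

*Proof.* Eventually $r_t\in[k,k']$ for some $k>\kappa$, and both learning rates are of order $t^{-1/2}$. By (9), $P_t$ then increases only when $\Gamma_t\le C$, and only by a bounded amount. With (6), this gives $\Gamma_t=O(\log t)$. Hence $|r_{t+1}-r_t|=O(t^{-1}\log t)$.

We filter the noise out of the iterates. Put

$$\nu_t=(-\eta^x_tn_t^x,\ \eta_t^yn_t^y),\qquad\zeta_1=0,\qquad\zeta_{t+1}=(1-t^{-1/2})\zeta_t+\nu_t.$$

Then $\zeta_{t+1}=\sum_{i\le t}\pi_{i,t}\nu_i$ with deterministic weights $0\le\pi_{i,t}\le e^{-(t-i)/\sqrt t}$. In particular, $\sum_i\pi_{i,t}/i=O(t^{-1/2})$.

Using the proxy rates changes $\nu_i$ by $O(1/i)$ and makes it a martingale difference. By (5), the proxy rate of each noisy player is eventually at most $C/\sqrt i$, with $C$ deterministic. Setting the term to zero on the predictable event where this fails changes only finitely many terms. Azuma's inequality in each coordinate and the Borel–Cantelli lemma give

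$$\|\zeta_t\|^2=O(t^{-1/2}\log t).$$

The points $\bar z_t=z_t-\zeta_t$ satisfy

$$\bar z_{t+1}=\bar z_t+(-\eta_t^xg_t,\ \eta_t^yh_t)+t^{-1/2}\zeta_t.$$

This is a step of the form in Lemma 2, with $\|e\|=O(\|\zeta_t\|)$. Changing $V_{r_{t-1}}$ to $V_{r_t}$ at $\bar z_t$ costs $O(t^{-1}\log t)\|\nabla f(\bar z_t)\|^2$, which the descent term in (4) eventually absorbs. Summing gives

$$\sum_{t\le T}t^{-1/2}\|\nabla f(\bar z_t)\|^2=O(\log^2T).$$

By smoothness, the same bound holds at $z_t$. ∎

### B.2 Proof of Theorem 1

Boundedness of the averages follows from (5) and Lemma 4.

**Case 1: $\underline r>\kappa$.** Lemma 6 gives the rate in (b), and (a) follows.

**Case 2: $\underline r\le\kappa$.** Since $\kappa<\tau^2$, Lemma 5 gives $r_0\le\underline r\le\kappa$ and $\liminf G_t/t\le\Lambda(\underline r)\le\Lambda(\kappa)$. This proves (a). Under the hypothesis of (b) this case cannot occur, because either $r_0>\kappa$ or $r_t\ge\iota\tau>\kappa$. ∎

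## C Analysis of Theorem 2

This section concerns VRAda. Put $m_t=(v_t,w_t)$, $e_t=m_t-\nabla f(z_t)$ and

$$N_t=\Big(1+\sum_{i\le t}q_i\Big)^{1/3},\qquad\omega_t=N_t^2=\frac1{\beta_{t+1}},\qquad R_t=\max\{a_t,b_t\},\qquad E_t=\sum_{i\le t}\|e_i\|^2.$$

We compare $R_t$ with the nondecreasing scale

$$\Theta_t=\chi_tN_t,\qquad\chi_t=\max_{i\le t}(1+E_i/N_i)^{1/3}.$$

The definition of the accumulators gives

$$\omega_ts_t^2\le3\gamma^2(a_t-a_{t-1})+3\lambda^2(b_t-b_{t-1}).\tag{10}$$

The estimator error obeys the usual STORM recursion [10]:

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\omega_t^{-1})\|e_t\|^2+2\omega_t^{-2}\,\mathbb E_t\|n_{t+1}\|^2+2L^2s_t^2.\tag{11}$$

We also use the following **dyadic bound**. Suppose $c_i\ge0$ and $\sum_{i\le t}\omega_ic_i\le X\omega_t^p$ for all $t\le T$. Grouping the indices by $\omega_i\in[2^j,2^{j+1})$ shows that $\sum_{i\le T}c_i$ is at most $C_pX$ if $0<p<1$, and at most $C_pX\omega_T^{p-1}$ if $p>1$.

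### C.1 Intermediate Lemmas of Theorem 2

**Lemma 7.** *Almost surely, $\sum_ts_t^2<\infty$, $\ \sup_t\|e_t\|<\infty$, and $E_t\le CN_t^2$. In particular $\chi_t^3\le CN_t$.*

*Proof.* Let $\bar q_t=\min\{q_t,1\}$. With a deterministic constant $C$,

$$\mathbb E_{t-1}\|n_t\|^2\le C\,\mathbb E_{t-1}\bar q_t,\qquad\|\nabla f(z_t)\|^2\le C(q_t+\mathbb E_{t-1}\bar q_t).\tag{12}$$

Indeed, if $\|\nabla f(z_t)\|\le4(M+1)$, then $q_t\le C\bar q_t$ and both left-hand sides are at most $2\mathbb E_{t-1}q_t$. Otherwise $\sqrt{q_t}\ge\|\nabla f(z_t)\|/4\ge1$.

Since $\bar q_t\le1$, every nonincreasing integrable $\varphi\ge0$ on $[1,\infty)$ satisfies

$$\sum_{t\ge0}\bar q_{t+1}\varphi(N_t^3)\le\varphi(1)+\int_1^\infty\varphi.\tag{13}$$

Let $U_T=\sum_{t\le T}\|e_t\|^2/\omega_t$ and $J_T=\sum_{t\le T}\|m_t\|^2\omega_t^{-7/4}$. Both have finite expectation, by induction using (11) and $s_t\le C\|m_t\|^{1/3}$. From (11)–(13) and $\sum_tq_t\omega_t^{-7/4}\le6$,

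$$\mathbb EU_T\le C+2L^2\,\mathbb E\sum_{t\le T}s_t^2,\qquad\mathbb EJ_T\le C+2\,\mathbb EU_T.$$

For $t\le T$ we have $R_t^3\le\omega_t^{11/4}J_T$. By (10) and the dyadic bound with $p=11/12$, $\sum_{t\le T}s_t^2\le CJ_T^{1/3}$. Therefore $\mathbb EJ_T\le C+C(\mathbb EJ_T)^{1/3}$, and all three expectations are bounded uniformly in $T$.

So $\sum s_t^2$ and $U_\infty$ are finite almost surely, and $E_t\le\omega_tU_\infty$. Applying (M2) to (11) shows that $\|e_t\|$ is bounded. ∎

From now on, constants may depend on the path. Fix $k\in(\kappa,\tau^{3/2})$, and in this section put

$$p_t=\eta^x_t\langle g_t,v_t\rangle-\eta_t^y\langle h_t,w_t\rangle,\qquad P_t=\sum_{i\le t}p_i,\qquad W_t=\sum_{i\le t}\omega_ip_i.$$

Smoothness and Lemma 7 give $|\Gamma_{t+1}-P_t|\le C$. Summation by parts gives

$$\omega_t\min_{0\le i<t}(P_t-P_i)\le W_t\le\omega_t\max_{0\le i<t}(P_t-P_i).\tag{14}$$

Also $|p_i|\le(\|m_i\|+\|e_i\|)s_i$ and $\|m_i\|\le R_is_i/\gamma$. Lemma 7 and Cauchy–Schwarz therefore yield

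$$\Gamma_{t+1}\le C(R_t+N_t).\tag{15}$$

**Lemma 8.** *We have $\sum_{i\le t}\omega_i|p_i|\le C(R_t^2+\Theta_t^2)$. There are $K,c>0$ such that, whenever $R_t\ge K\Theta_t$,*

$$r_t<k\ \Longrightarrow\ W_t\le-cR_t^2,\qquad r_t>2\tau^{3/2}\ \Longrightarrow\ W_t\ge cR_t^2.$$

*Proof.* Let $W^x=\sum_{i\le t}\omega_i\eta_i^x\|v_i\|^2$ and $W^y=\sum_{i\le t}\omega_i\eta_i^y\|w_i\|^2$. By (10) and Cauchy–Schwarz,

$$|W_t-W^x+W^y|\le\sum_{i\le t}\omega_i\|e_i\|s_i\le C\sqrt{\Theta_t^3R_t}.$$

With $d_i=b_i-b_{i-1}$, we have

$$\frac32(b_i^2-b_{i-1}^2)-\frac{b_i^3-b_{i-1}^3}{b_i}=\frac32d_i^2-\frac{d_i^3}{b_i}\in\Big[0,\frac32d_i^2\Big].$$

The same identity holds for $a_i$. Hence

$$\frac{\gamma a_t^3}{R_t}\le W^x\le\frac32\gamma a_t^2,\qquad\frac32\lambda\Big(b_t^2-b_t\max_{i\le t}d_i\Big)\le W^y\le\frac32\lambda b_t^2.$$

These bounds prove the first assertion.

By Lemma 1 and (15), $d_i^3\le\omega_i\|w_i\|^2\le CN_t^2(R_t+N_t)$. So for $R_t\ge K\Theta_t$ with $K\ge1$,

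$$\frac{\gamma a_t^3}{R_t}-\frac32\lambda b_t^2-\frac{CR_t^2}{K^{2/3}}\le W_t\le\frac32(\gamma a_t^2-\lambda b_t^2)+\frac{CR_t^2}{K^{2/3}},$$

where $C$ does not depend on $K$. Recall that $r_t=\tau R_t/b_t$. If $r_t<k$, then $\gamma a_t^2-\lambda b_t^2\le-\gamma(\tau^3/k^2-1)R_t^2$. If $r_t>2\tau^{3/2}$, then $a_t=R_t$ and $\frac32\lambda b_t^2\le\frac38\gamma R_t^2$. A large $K$ gives both implications. ∎

**Lemma 9.** *For all $t$, $\ \Gamma_{t+1}\le C\chi_t^2$ and $R_t\le C\Theta_t$.*

*Proof.* **Bounding $\Gamma_{t+1}$ when $R_t\le K\Theta_t$.** For $N_t$ below any fixed constant, (15) and Lemma 7 give $\Gamma_{t+1}\le C$. For larger $N_t$, let $I=\{i\le t:N_i\ge N_t/2\}$. Then

$$\sum_{i\in I}q_i\ge\frac78N_t^3,\qquad\sum_{i\in I}\|m_i\|^2\le\frac{8R_t^3}{N_t^2}\le CN_t^2.$$

Since $q_i\le C(1+\|m_i\|^2)$, some $j\in I$ has $\|m_j\|\le1$. Thus $\Gamma_j\le C$, and Lemma 8 gives

$$\Gamma_{t+1}\le C+\frac4{\omega_t}\sum_{i=j}^t\omega_i|p_i|\le C\chi_t^2.$$

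**Bounding $\Gamma_{t+1}$ in general.** Since $\chi_t$ is nondecreasing, it suffices to treat times with $P_t>\max_{0\le i<t}P_i$. At such a time $p_t>0$, and $W_t>0$ by (14). If $R_t\le K\Theta_t$, the previous step applies. Otherwise $r_t\ge k$ by Lemma 8. Then $p_t>0$ and the boundedness of $e_t$ imply

$$k(\|h_t\|^2-C\|h_t\|)\le\|g_t\|^2+C\|g_t\|.$$

By Lemma 1 and $k>\kappa$, this forces $\|h_t\|\le C$. Steps are bounded, so $\Gamma_{t+1}\le C$.

**Bounding $R_T$.** Now (14) gives $|W_t|\le C\Theta_t^2$. After enlarging $K$, Lemma 8 shows that $R_t\ge K\Theta_t$ implies $r_t\in[k,2\tau^{3/2}]$. Enlarge $K$ further so that $\gamma/K\le\bar\eta$, where $\bar\eta$ comes from Lemma 2 for this interval.

Suppose $R_T>K\Theta_T$, and let $t_0$ be the first time with $R_{t_0}>K\Theta_T$. Lemma 2 applies at every step in $[t_0,T]$. On this interval we have

$$0\le V_r(z_t)-\inf\Phi\le C\chi_T^2,\qquad \|\nabla f(z_t)\|^2\le C\chi_T^2,\qquad\eta_t^x\le\gamma/\Theta_T.$$

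Because $R_t$ and $b_t$ are nondecreasing and comparable, the total variation of $r_t$ on the interval is at most $C(1+\log(R_T/\Theta_T))$.

Multiply (4) by $\omega_t$, sum by parts, and use $\omega_TE_T\le\Theta_T^3$. We obtain

$$\gamma(R_T^2-K^2\Theta_T^2)\le\sum_{t=t_0}^T\omega_t\eta_t^x\|m_t\|^2\le C\Theta_T^2\Big(1+\log\frac{R_T}{\Theta_T}\Big).$$

Hence $R_T\le C\Theta_T$. ∎

### C.2 Proof of Theorem 2

Lemmas 1, 7 and 9 give $q_t\le CN_t^{2/3}$. Since $\omega_t-\omega_{t-1}\le q_t/N_t$, these increments tend to zero if $N_t\to\infty$. They also tend to zero if $N_t$ is bounded.

Put $Z_t=1+N_t+a_t+b_t$, $\ \pi_t=1/(Z_t\log^2Z_t)$ and $Y_t=\pi_{t-1}\omega_{t-1}\|e_t\|^2$. Multiplying (11) by $\pi_t\omega_t$ and using (12) gives

$$\mathbb E_tY_{t+1}\le Y_t-\frac{\pi_t}2\|e_t\|^2+\pi_t\Big(\omega_t-\omega_{t-1}-\frac12\Big)_+\|e_t\|^2+\frac{C\pi_t}{\omega_t}\mathbb E_t\bar q_{t+1}+2L^2\pi_t\omega_ts_t^2,$$

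with $C$ deterministic. The last three terms are almost surely summable. The first vanishes eventually, the second is controlled by (13), and the third by (10).

By (M2), $\sum\pi_t\|e_t\|^2<\infty$. Thus

$$E_t\le CZ_t\log^2Z_t\le C\chi_tN_t\log^2(2N_t).$$

It follows that $\chi_t^3\le C\chi_t\log^2(2N_t)$, that is, $\chi_t\le C\log(2N_t)$.

For $t\le T$, Lemma 9 gives $\sum_{i\le t}\omega_i\|m_i\|^2\le2R_t^3\le C\chi_T^3\omega_t^{3/2}$. The dyadic bound and $E_T\le\chi_T^3N_T$ now yield

$$\sum_{t\le T}\|\nabla f(z_t)\|^2\le CN_T\log^3(2N_T).$$

Finally, $N_T^3\le1+2M^2T+2\sum_{t\le T}\|\nabla f(z_t)\|^2$. Therefore $N_T=O(T^{1/3})$, which proves the theorem. ∎

## D Analysis of the Test Functions

### D.1 Proof of Theorem 4

Let $u_t=y_t-\sqrt\kappa x_t$, so that $g_t=\sqrt\kappa u_t$ and $h_t=-u_t$. For both methods,

$$u_{t+1}=(1+\kappa\eta^x_t-\eta^y_t)u_t+\sqrt\kappa\,\eta^x_t(v_t-g_t)+\eta^y_t(w_t-h_t).\tag{16}$$

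For part (a) we use the notation of Appendix B. By Lemma 4, $X_t=G_t/t$ is bounded. Since $G_t=\kappa H_t$, equation (5) gives $r_t=\bar r(X_t)+o(1)$, where

$$\bar r(X)=\tau\max\Big\{\iota,\sqrt{\frac{X+\sigma_x^2}{X/\kappa+\sigma_y^2}}\Big\}.$$

This function is continuous, and $\bar r(X)-\kappa$ has the sign of $X-\Lambda(\kappa)$. It suffices to prove $X_t\to\Lambda(\kappa)$.

**Part (a), lower limit.** Fix a rational $\delta\in(0,1)$ and an integer $K$, and put $T_j=\lceil(1+\delta)^j\rceil$. Write $T=T_j$. Call the block $[T_j,T_{j+1})$ *bad* if every $t$ in it satisfies the predictable conditions

$$\kappa\tilde\eta_t^x-\tilde\eta_t^y\ge\frac1{K\sqrt T},\qquad\frac TK\le b_{t-1}^2\le\tilde b_t^2\le KT,\qquad a_{t-1}^2\ge\frac{\sigma_x^2T}K.\tag{17}$$

Since $G_t$ is nondecreasing, $X_s\le(1+3\delta)X_t$ for $t/(1+3\delta)\le s\le t$. For large $t$, this range contains a block. So if $\liminf X_t<\Lambda(\kappa)$, infinitely many blocks are bad for some pair $(\delta,K)$. By the Borel–Cantelli lemma, it suffices to show that a block is bad with probability $O(T^{-3/20})$.

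Under (17), and with deterministic constants, (16) becomes

$$u_{t+1}=(1+\theta_t)u_t+\tilde\nu_t+O\big((1+|u_t|)/T\big).$$

Here $\theta_t\in[1/(K\sqrt T),C]$ is predictable. The martingale difference $\tilde\nu_t$ is bounded by $C/\sqrt T$. Its conditional variance is at least $c/T$, because the two samples are independent and $\sigma_y>0$.

Let $S$ be the first $t\ge T$ at which $|u_t|\ge T^{-1/8}$ or (17) fails. For large $T$ and $T\le t<S$,

$$\mathbb E_{t-1}u_{t+1}^2\ge u_t^2+\frac c{2T},\qquad|u_{t+1}|\le CT^{-1/8}.$$

Optional stopping gives $\mathbb E[S-T]\le CT^{3/4}$. Hence $S-T\le\delta T/2$ except with probability $O(T^{-1/4})$.

Let $n=\lceil T^{3/5}\rceil$. Consider the partial sums of $\tilde\nu_t$ over the $n$ steps from $S$, stopped when (17) fails. By Kolmogorov's inequality, they stay within $T^{-1/8}/4$ of zero except with probability $O(T^{-3/20})$.

Suppose neither exceptional event occurs and the block is bad. Then $|u_S|\ge T^{-1/8}$, and we may assume $u_S>0$. Induction on $l\le n$ gives

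$$u_{S+l}\ge\frac12T^{-1/8}+\frac1{2K\sqrt T}\sum_{i<l}u_{S+i}\ge\frac12T^{-1/8}\Big(1+\frac1{2K\sqrt T}\Big)^l.$$

For $l=n$ and large $T$, this contradicts $u_t^2\le\tilde b_t^2\le KT$. Thus $\liminf X_t\ge\Lambda(\kappa)$ and $\liminf r_t\ge\kappa$.

**Part (a), upper limit.** By (6),

$$\sum_{t\le T}\eta_t^yu_t^2\Big(\frac\kappa{r_t}-1\Big)=P_T\ge-O(\log T).$$

We have $\sum_{t\le T}\eta^y_tu_t^2=O(\sqrt T)$ and $\liminf r_t\ge\kappa$, so the positive terms sum to $o(\sqrt T)$. The negative terms therefore also have total size $o(\sqrt T)$.

Fix $\epsilon>0$ and let $\mathcal T=\{t:X_t>\Lambda(\kappa)+\epsilon\}$. For large $t\in\mathcal T$, the quantity $1-\kappa/r_t$ is bounded below by a positive constant. Hence $\sum_{t\in\mathcal T,\,t\le T}u_t^2=o(T)$. Summing from the last time outside $\mathcal T$ gives $G_T\le(\Lambda(\kappa)+\epsilon)T+o(T)$. This proves (a).

**Part (b).** We adapt the noiseless argument of [6]. Let $p=1/2$ for AdaGrad-Norm and $p=1/3$ for VRAda. Since $\tau\ge1$, the hypothesis gives $\kappa>1$. Choose $\kappa'>\kappa$ with $\tau(\kappa')^p<\kappa$.

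Both $|v_t-g_t|$ and $|w_t-h_t|$ are at most $M$. For VRAda this holds because they are convex combinations of the additive noises. If $|u_1|$ is large and $|u_i|\ge|u_1|$ for all $i\le t$, then $a_t\le(\kappa')^pb_t$, and so $r_t\le\tau(\kappa')^p$. By (16),

$$|u_{t+1}|\ge|u_t|+\eta_t^x\big((\kappa-r_t)|u_t|-(\sqrt\kappa+r_t)M\big)\ge|u_t|+\eta_t^x.$$

By induction this holds for all $t$. If $|u_t|$ were bounded, we would have $\eta_t^x\ge ct^{-5/9}$ and $\sum\eta_t^x=\infty$, a contradiction. ∎

### D.2 Proof of Proposition 1

Let $K=(4\tau)^{3/2}$ and $\Omega=\sqrt K/\varrho$. Write $y_t=\varrho u_te^{\mathrm i\Omega x_t}$ and $I_t=\operatorname{Im}u_t$, so that $u_1=\mathrm i$. Then

$$g_t=\sqrt K\varrho I_t,\qquad|h_t|=\varrho|1-u_t|.$$

Hence $|g_t|\le\sqrt K|h_t|$ and $r_t\le\tau K^{1/3}=K/4$.

The learning rates are nonincreasing, and $\eta_1^x\le\gamma(2\varrho^2)^{-1/3}$. Choose $\varrho$ so large that $\delta_t:=K\eta_t^x\le1/10$. Then $\eta_t^y\le\delta_t/4$, and the iteration reads

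$$u_{t+1}=e^{\mathrm i\delta_tI_t}\big((1-\eta_t^y)u_t+\eta_t^y\big).$$

In particular $|u_t|\le1$. The gradients are bounded, so $\delta_t\ge ct^{-5/9}$ and $\sum\delta_t=\infty$.

The real part of the bracket is at least $1-|1-u_t|$. If $I_t>0$, taking imaginary parts gives

$$\frac{I_{t+1}}{I_t}\ge1-\frac{\delta_t}4-\frac{\delta_t^2}2+\delta_t(1-|1-u_t|)-\frac{\delta_t^3}6\ge1+\delta_t\Big(\frac23-|1-u_t|\Big)>0.$$

So $I_t>0$ for all $t$. Using $\log(1+w)\ge w-w^2$ for $|w|\le1/2$ and $I_{T+1}\le1=I_1$, we obtain

$$\sum_{t\le T}\delta_t\Big(\frac25-|1-u_t|\Big)\le0\quad\text{for all }T.$$

Suppose $\limsup_T\frac1T\sum_{t\le T}|1-u_t|<2/5$. The weights $\delta_t$ are nonincreasing with divergent sum, so summation by parts would send the left-hand side to $+\infty$. This contradiction completes the proof. ∎
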